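# From Mass Functions to Distribution Functions and Back with $n+1$ Copies of a Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $n$ binary random variables can be stored as a circuit for its probability mass function (PMF) or for its cumulative distribution function (CDF). Broadrick, Cao, Wang, Trapp, and Van den Broeck showed that a circuit of size $s$ of either kind can be converted to the other kind in time $O(ns)$. Existing proofs introduce division nodes and then remove them using power series and homogenization. We give a short, self-contained proof that needs none of these steps. One explicit identity writes the desired polynomial as a combination of $n+1$ copies of the given circuit, altered only at the leaves. It covers both directions, and the $O(ns)$ bound follows by counting edges.

## 1 Introduction

Probabilistic circuits describe a distribution by a small computation graph for a polynomial. Several polynomials can play this role (Darwiche, 2003; Zhang et al., 2021), and it is natural to ask whether the choice affects which distributions have small circuits. The main theorem of Broadrick et al. (2024a) settles this for the PMF and CDF of binary variables: each representation converts to the other with overhead linear in the number of variables. This paper gives a simpler proof of that theorem.

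The original proof identifies the CDF polynomial with the probability generating function and then invokes transformations of Broadrick et al. (2024b) and Agarwal and Bläser (2024). A second proof in the same paper, by inclusion-exclusion, takes one of those transformations as a lemma. The transformations substitute quotients at the leaves and apply the division elimination of Strassen (1973). That is, they shift the variables, expand the denominators as power series, split the circuit into homogeneous parts to discard terms of high degree, and shift back.

Broadrick et al. (2024b) carry this out with size $O(n^2s)$. The improvement to $O(ns)$ is attributed to interpolation in Remark 8.2 of Agarwal and Bläser (2024) and in footnotes of Broadrick et al. (2024a). This step takes some care, because the cost of direct interpolation depends on the degree *before* truncation, which can be of order $n^2$ once the series are substituted.

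We instead arrange for every quotient to be a polynomial from the start. The desired output is made the value at $t=0$ of a polynomial $G(t)$ of degree at most $n$. We choose $G$ so that each of $G(1),\ldots,G(n+1)$ can be computed with one copy of the given circuit. Nothing has to be truncated, and the internal nodes of that circuit are only copied.

Interpolation in an auxiliary variable is a standard device, credited to Ben-Or (see Nisan and Wigderson, 1996), and Harviainen et al. (2023) use interpolation for inference in generating circuits. Closest to our setting, Aravind et al. (2026, Observation 2.4) note that $n+1$ queries suffice to evaluate a multilinear polynomial that is given by a black box with inverted inputs. That procedure takes inverses, so it does not itself give a circuit of sums and products. The ingredient that is new, to our knowledge, is the choice of $G$ in Proposition 2, which makes inverses unnecessary.

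## 2 Background on circuits

**Definition 1.** A *circuit* is a rooted directed acyclic graph whose leaves carry variables or real constants. Every other node computes either the product of its children or a sum of its children with real edge weights. The circuit *computes* the polynomial obtained at its root, and its *size* is its number of edges.

This is the model of the works above. Weights may be negative, and we assume nothing about smoothness, decomposability, or the degrees of internal nodes. A leaf standing for $1-x_i$ can be replaced by a sum node with two edges. Computing a polynomial means computing it exactly, so agreement on $\{0,1\}^n$ is not enough.

We take $n\ge1$ and all input sizes $s\ge1$. In running times, creating a node or an edge and performing an arithmetic operation on weights each cost one step. We write $[n]=\{1,\ldots,n\}$, and operations on tuples, such as $1-x$ or $vy$, are entrywise.

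We use one elementary fact.

**Fact 1 (Finite differences).** If $G$ is a polynomial of degree at most $n$ in $t$, possibly involving other variables, then

$$G(0)=\sum_{j=1}^{n+1}(-1)^{j-1}\binom{n+1}{j}G(j).$$

Indeed, the operation $G(t)\mapsto G(t)-G(t+1)$ lowers the degree in $t$. Applying it $n+1$ times gives $\sum_{j=0}^{n+1}(-1)^j\binom{n+1}{j}G(t+j)=0$, and we set $t=0$.

## 3 Cumulative Distribution Functions

Let $X=(X_1,\ldots,X_n)$ be a random element of $\{0,1\}^n$, and let $f_S$ be the probability that $\{i:X_i=1\}=S$. Every real function on $\{0,1\}^n$ agrees with exactly one multilinear polynomial. For the function $\mathbb P[X\le x]$ this is the *CDF polynomial* $c$. For $\mathbb P[X=x]$ it is the *PMF polynomial*

$$p(x)=\sum_{S\subseteq[n]}f_S\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).\tag{1}$$

To relate the two, we associate with each multilinear polynomial $h(x)=\sum_S a_S\prod_{i\in S}x_i$ the polynomial

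$$h^*(u,v)=\sum_{S\subseteq[n]}a_S\prod_{i\in S}u_i\prod_{i\notin S}v_i .\tag{2}$$

Setting $u=vy$ and factoring out every $v_i$ gives

$$h^*(vy,v)=v_1\cdots v_n\,h(y).\tag{3}$$

The next proposition combines known observations: that $c$ is the generating function (Broadrick et al., 2024a), and the substitutions used by Broadrick et al. (2024b) and Agarwal and Bläser (2024). We include its proof.

**Proposition 1.** $\;p(x)=c^*(x,1-x)$ and $c(x)=p^*(x,1+x)$.

*Proof.* At a point $x\in\{0,1\}^n$, the multilinear polynomial $\sum_S f_S\prod_{i\in S}x_i$ adds up the probabilities of the outcomes that are at most $x$. It therefore equals $c$, and the first identity is Eq. (1).

The map $h\mapsto h^*$ is linear and sends $\prod_{i=1}^n(\alpha_i+\beta_ix_i)$ to $\prod_{i=1}^n(\alpha_iv_i+\beta_iu_i)$. Applying it to Eq. (1) gives

$$p^*(u,v)=\sum_S f_S\prod_{i\in S}u_i\prod_{i\notin S}(v_i-u_i),$$

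which equals $c$ when $u=x$ and $v=1+x$. ∎

## 4 Binary Variables

Both conversions now amount to computing $h^*$ from a circuit for $h$. By Eq. (3), one copy of the circuit suffices whenever each $v_i$ divides $u_i$. We will find a line through $(x,v)$ on which this divisibility holds at $n+1$ points.

For $j\in[n+1]$, define

$$W(z)=\prod_{k=1}^{n+1}\Bigl(1-\frac zk\Bigr),\qquad b(z)=\frac{1-W(z)}{z},\qquad q_j(z)=b(z)+\frac{W(z)}{z-j}.$$

These are all polynomials, because $W(0)=1$ and $W(j)=0$. Since $zb(z)+W(z)=1$, they satisfy

$$(z-j)\,q_j(z)=1-j\,b(z).\tag{4}$$

**Proposition 2.** Every multilinear $h\in\mathbb R[x_1,\ldots,x_n]$ satisfies

$$h^*(x,v)=\sum_{j=1}^{n+1}(-1)^{j-1}\binom{n+1}{j}\Bigl(\prod_{i=1}^n(v_i-j)\Bigr)\,h\bigl(x_1q_j(v_1),\ldots,x_nq_j(v_n)\bigr).\tag{5}$$

*Proof.* Let

$$G(t)=h^*\bigl(x_1(1-t\,b(v_1)),\ldots,x_n(1-t\,b(v_n)),\;\;v_1-t,\ldots,v_n-t\bigr).$$

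Each term of Eq. (2) becomes a product of $n$ factors that are affine in $t$. So $G$ has degree at most $n$ in $t$, and $G(0)=h^*(x,v)$. For $j\in[n+1]$, Eq. (4) gives $x_i(1-j\,b(v_i))=(v_i-j)\cdot x_iq_j(v_i)$. Hence, by Eq. (3),

$$G(j)=\Bigl(\prod_{i=1}^n(v_i-j)\Bigr)\,h\bigl(x_1q_j(v_1),\ldots,x_nq_j(v_n)\bigr).$$

Fact 1 now yields Eq. (5). ∎

For example, when $n=1$ we have $q_1=\frac12$ and $q_2=1$. For $h(x)=\alpha+\beta x$, the identity reads

$$\alpha v+\beta x=2(v-1)\,h(x/2)-(v-2)\,h(x).$$

Reading Eq. (5) as a circuit gives the main theorem.

**Theorem 1** (Broadrick et al., 2024a, Corollary 1). *Let $p$ and $c$ be the PMF and CDF polynomials of a distribution on $\{0,1\}^n$. Given a circuit of size $s$ for either one, a circuit for the other can be built in time $O(ns)$.*

*Proof.* Call the given polynomial $h$. Put $v=1+x$ if it is the PMF polynomial and $v=1-x$ if it is the CDF polynomial. By Propositions 1 and 2, it suffices to build the right side of Eq. (5).

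First, $q_1(z),\ldots,q_{n+1}(z)$ can be computed together with $O(n)$ edges. Form the usual prefix and suffix products of $W$,

$$L_j=\prod_{k=1}^{j-1}\Bigl(1-\frac zk\Bigr),\qquad R_j=\prod_{k=j+1}^{n+1}\Bigl(1-\frac zk\Bigr),$$

each from its neighbor by one multiplication. Summing $L_j-L_{j+1}=zL_j/j$ over $j\in[n+1]$ gives $1-W=z\sum_j L_j/j$. Therefore

$$b=\sum_{j=1}^{n+1}\frac1j\,L_j,\qquad q_j=b-\frac1j\,L_jR_j,$$

where the numbers $1/j$ are edge weights.

Do this for $z=v_1,\ldots,v_n$, and form all the polynomials $x_iq_j(v_i)$ and $\prod_i(v_i-j)$. This takes $O(n^2)$ edges. Make $n+1$ copies of the given circuit, and in copy $j$ use the node for $x_iq_j(v_i)$ in place of each leaf $x_i$. Combine the results as in Eq. (5), obtaining the binomial weights from Pascal's triangle. The circuit has size $(n+1)s+O(n^2)$ and is built in time $O(ns+n^2)$.

If every variable labels a leaf, then $n\le s$ and we are done. Otherwise, let $m\le\min(n,s)$ be the number of variables that do. Apply the construction to $h$ as a polynomial in those $m$ variables, and multiply the result by $v_i$ for each absent variable $x_i$. By Eq. (2) this computes $h^*(x,v)$, and the time is $O((m+1)s+m^2+n)=O(ns)$. ∎

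The same construction proves the lemma on network polynomials that underlies the inclusion-exclusion argument of Broadrick et al. (2024a). We record this in Appendix A.

## 5 Finite Discrete Variables

The extension to variables with values in $\{0,\ldots,k-1\}$ works as in Broadrick et al. (2024a). Their Less-Than Encoding writes a value $a$ as $a$ ones followed by $k-a$ zeros. Let $\mathrm{LT}$ apply it in each coordinate. Then $X=x$ exactly when $\mathrm{LT}(X)=\mathrm{LT}(x)$, and $X\le x$ exactly when $\mathrm{LT}(X)\le\mathrm{LT}(x)$. The PMF and CDF polynomials of the $kn$ bits $\mathrm{LT}(X)$ thus return the PMF and CDF of $X$ on encoded inputs. Theorem 1 converts between circuits for these polynomials in time $O(kns)$.

## 6 Conclusion

We proved that PMF and CDF circuits over binary variables can be converted to each other in time $O(ns)$, for arbitrary circuits and with exact equality of polynomials. The univariate identity (4) and one finite difference take the place of division elimination and homogenization. The resulting circuit is explicit: it consists of $n+1$ copies of the input and $O(n^2)$ further edges. Like the earlier constructions for general circuits, it uses negative weights and need not be decomposable. The results of Broadrick et al. (2024a) on continuous variables are independent of this theorem, and we have not revisited them.

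## A Proofs

We prove the statement on network polynomials mentioned in Section 4, which is not needed for Theorem 1. It appears as Lemma 1 of Broadrick et al. (2024a) and Lemma 4.4 of Broadrick et al. (2025), both citing Broadrick et al. (2024b).

Write $\mathbf 1_S$ for the indicator vector of $S$. The *network polynomial* of a multilinear $h$ is the following polynomial in $2n$ independent variables:

$$\bar h(x,\bar x)=\sum_{S\subseteq[n]}h(\mathbf 1_S)\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i .$$

**Corollary 1.** *From any size-$s$ circuit for a multilinear $h$ in $n$ variables, one can build a circuit for $\bar h$ in time $O(ns)$.*

*Proof.* The polynomial $h$ has the form of Eq. (1) with $h(\mathbf 1_S)$ in place of $f_S$. The calculation of $p^*$ in Proposition 1 therefore gives $\bar h(x,\bar x)=h^*(x,x+\bar x)$. Apply the construction of Theorem 1 with $v=x+\bar x$. ∎
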